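# HOW NONNORMAL MUST THE ERRORS BE? MINIMAX RATES FOR THE OPTIMAL CONTROL SETTING UNDER A ROUGH MEAN

Claude

*Autonomous unpublished manuscript*

Responses on an $n\times n$ lattice have an unknown Hölder mean $f(x,z)$ and a smooth, strongly convex variance $g(z)$, whose minimizer is to be estimated. The standardized errors are i.i.d., with bounded $2k$th moment and with $k$th cumulant at least $\lambda$ in absolute value, where $k\ge3$. We bound the minimax error from above and below, uniformly in small $\lambda$. If $f$ is sufficiently rough, the factor lost through not knowing it has a logarithm of exact order $\min(\lambda^{-2/(k-2)},\log n)$. The exponent of the optimal rate then jumps at skewness of order $(\log n)^{-1/2}$, or at excess kurtosis of order $(\log n)^{-1}$. Below the jump we find the rate up to a constant factor.

*Key words and phrases.* Cumulant, Marcinkiewicz's theorem, minimax lower bound, quality engineering, variance function.

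## 1. Introduction

Carroll and Hall (1990) gave a nonparametric form to the closeness-to-target problem of Box (1988). A response has mean $f(x,z)$ and variance $g(z)$, where $x$ is a signal factor and $z$ a control factor. The first task is to locate the minimizer $z_0$ of $g$. With $n^2$ observations, $\nu_2$ derivatives of $g$ and a known mean, the optimal rate is
$$\rho_n=n^{-2(\nu_2-1)/(2\nu_2+1)}.$$
An unknown mean of low smoothness $\nu_1$ slows this rate when the errors are normal. Normality is at best an approximation, however. How large a departure from it is needed before the rate can be improved, and by how much?

An informal argument suggests three ways to proceed. A contrast of neighbouring responses at the same level $z$ has the form $d+g(z)^{1/2}X$, where $X$ is a contrast of errors and $d$ is of size $a=n^{-\nu_1}$. The variance of such contrasts gives a multiple of $g(z)$, with bias $a^2$. Their $k$th cumulant has the smaller bias $a^k$, but its signal is proportional to the $k$th cumulant of the errors. Finally, the contribution of $d$ to the log characteristic function is very nearly a polynomial, and can be discarded. By Marcinkiewicz's (1939) theorem something then remains, unless the errors are normal. Our main task is to find how little may remain.

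Suppose that the errors are i.i.d., that their $2k$th moment is bounded, and that their $k$th cumulant is at least $\lambda$ in absolute value. Put $\Lambda=\lambda^{-2/(k-2)}$ and
$$\rho(b,s)=b^{(\nu_2-1)/\nu_2}+(ns)^{-2(\nu_2-1)/(2\nu_2+1)},$$
$$r_n(\lambda,\theta)=\min\{\rho(a^2,1),\ \rho(a^k/\lambda,\lambda),\ \rho_ne^{\theta\Lambda}\}.\tag{1.1}$$
Let $R_n$ be the minimax error for $z_0$ over the classes defined in Section 2, where $0<\nu_1\le1$, $\nu_2>2$ and $g$ is strongly convex. We prove that, uniformly in small $\lambda$ and large $n$,
$$c\,r_n(\lambda,c)\le R_n\le C\,r_n(\lambda,C).\tag{1.2}$$
The upper bound does not require the error law to be known, and the lower bound holds even if it is.

There are two main consequences. First, if $\lambda$ is below a small multiple of $(\log n)^{-(k-2)/2}$, the last term in (1.1) drops out and
$$R_n\asymp\min\{\rho(a^2,1),\ \rho(a^k/\lambda,\lambda)\}.\tag{1.3}$$
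In this range no estimator improves in order on the better of the two moment methods. Second, if $k\nu_1<2\nu_2/(2\nu_2+1)$, then
$$\log(R_n/\rho_n)\asymp\min\{\lambda^{-2/(k-2)},\ \log n\}.\tag{1.4}$$
In that case $R_n=\rho_nn^{o(1)}$ if and only if $\lambda(\log n)^{(k-2)/2}\to\infty$. For fixed $\lambda$ the known-mean rate is recovered, but its constant is necessarily exponential in $\Lambda$.

For example, take $k=3$, $\nu_1=1/5$ and $\nu_2=3$. The rate given by Carroll and Hall is $n^{-2/9}$. The minimax rate is $n^{-4/15}$ for $\lambda\le n^{-1/5}$, and $n^{-2/5}\lambda^{-2/3}$ for $n^{-1/5}\le\lambda\le c(\log n)^{-1/2}$. It becomes $n^{-4/7+o(1)}$ as soon as $\lambda^2\log n\to\infty$.

The closest work on variance functions is that of Wang, Brown, Cai and Levine (2008). They used differences and moment matching to correct the univariate rates of Hall and Carroll (1989), and the first term in (1.1) is the analogue of their result; see also Cai, Levine and Wang (2009). Random designs are treated by Shen, Gao, Witten and Han (2020) and, for constant variance, by Aronow and Lopatto (2026). These papers take the worst case over classes of error laws which contain the normal.

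The idea that nonnormality helps to remove a nuisance goes back at least to Reiersøl (1950). It was developed for partially linear models by Mackey, Syrgkanis and Zadik (2018) and by Jin, Mackey and Syrgkanis (2025). The latter authors exploit the insensitivity of cumulants on which our second estimator rests. Butucea and Matias (2005) estimate a noise level from an empirical characteristic function. Logarithmic stability estimates for Marcinkiewicz's theorem are due to Sapogov (1979), with later refinements by L. B. Golinskii, and our Lemma 2.2 is a result of that type. Our contribution is the two-sided bound (1.2) and the transition it reveals.

Section 2 gives the upper bound and Section 3 the lower bound. Section 4 extends (1.4) to random designs, for a smaller range of $\nu_1$.

## 2. Fixed design case

We observe
$$Y_{ij}=f(i/n,j/n)+g(j/n)^{1/2}\varepsilon_{ij},\qquad1\le i,j\le n,\tag{2.1}$$
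where the $\varepsilon_{ij}$ are independent with a common law $F$. Fix an integer $k\ge3$ and numbers $0<\nu_1\le1$, $\nu_2>2$ and $B\ge(2k)!$. Constants, including the threshold for "large $n$," depend only on these four quantities.

Let $m=\lceil\nu_2\rceil$. Call a function $\nu_2$-smooth with constant $L$ if its derivatives of orders $0,\dots,m-1$ are bounded by $L$, and the last is Hölder of order $\nu_2-m+1$ with constant $L$. We use three classes.

- $\mathcal C$ consists of the functions $f$ on $[0,1]^2$ with $|f|\le B$ and $|f(y)-f(y')|\le B\|y-y'\|_\infty^{\nu_1}$.
- $\mathcal D$ consists of the functions $g$ on $[0,1]$ which are $\nu_2$-smooth with constant $B$, satisfy $g\ge1/B$ and $g''\ge1/B$, and have minimizer $z_0\in[\frac14,\frac34]$.
- $\mathcal F(\lambda)$ consists of the laws with mean 0, variance 1, $2k$th moment at most $B$, and $k$th cumulant satisfying $|\kappa_k|\ge\lambda$.

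For a set $\mathcal F$ of laws, let $R_n(\mathcal F)$ be the infimum of those $r$ for which some estimator satisfies $P(|\hat z-z_0|>r)\le\frac14$ for all $f\in\mathcal C$, $g\in\mathcal D$ and $F\in\mathcal F$. In Section 1, $R_n$ meant $R_n\{\mathcal F(\lambda)\}$.

Write $\sigma=g^{1/2}$ and $\sigma_j=\sigma(j/n)$. For $1\le\alpha\le\lfloor n/3\rfloor$, form
$$D_{\alpha j}=Y_{3\alpha-1,j}-\tfrac12(Y_{3\alpha-2,j}+Y_{3\alpha,j})=d_{\alpha j}+\sigma_jX_{\alpha j}.$$
Here $|d_{\alpha j}|\le Ba$, and the $X_{\alpha j}$ are i.i.d. with cumulants $\kappa_l^*=\{1+2(-\frac12)^l\}\kappa_l$. Thus $\kappa_1^*=0$, $\kappa_2^*=\frac32$ and $|\kappa_k^*|\ge\frac34\lambda$.

For $z\in[\frac14,\frac34]$ and $n^{-1/2}\le h\le\frac14$, let $w_j=w_j(z)$ be the weights of the least squares estimator of a first derivative, using a polynomial of degree $m-1$ on the window $|j/n-z|\le h$. For large $n$ they have the standard properties
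$$\sum|w_j|\le\frac Ch,\qquad\sum w_j^2\le\frac C{nh^3},\qquad\Big|\sum w_jG(j/n)-G'(z)\Big|\le CLh^{\nu_2-1},\tag{2.2}$$
whenever $G$ is $\nu_2$-smooth on the window with constant $L$.

Each of our estimators minimizes a criterion $S(z)$ over a regular grid of mesh $h^{\nu_2-1}$ in $[\frac14,\frac34]$. For the first two, take $(l,s)=(2,1)$ or $(k,\lambda)$. Let $\hat\kappa_j$ be Fisher's unbiased estimator of the $l$th cumulant, computed from the contrasts in column $j$, and put
$$S(z)=\Big|\sum w_j\hat\kappa_j\Big|,\qquad h=\max\{(a^l/s)^{1/\nu_2},(ns)^{-2/(2\nu_2+1)}\}.\tag{2.3}$$

For the third, fix an integer $J>k$ with $J\nu_1\ge1$, and define the seminorm
$$\|u\|_T=\sup\Big\{\Big|\int u\,\psi^{(J)}\Big|:\ \psi\in C_c^\infty(-T,T),\ |\psi^{(l)}|\le1\text{ for }0\le l\le J+m\Big\}.$$
It vanishes on polynomials of degree less than $J$, is nondecreasing in $T$, and is at most $\int_{-T}^T|u|$. Put $M=M_0\Lambda$, where $M_0$ is a large constant, and set $t_*=(BM)^{1/2}$ and $h=n^{-2/(2\nu_2+1)}$. Let $\hat\chi_j$ be the empirical characteristic function of the contrasts in column $j$. Let $\hat T=\hat T(z)$ be the largest $T\le t_*$ such that $|\hat\chi_j|\ge\frac12e^{-M}$ on $[-T,T]$ for every $j$ in the window. The criterion is
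$$S(z)=\Big\|\sum w_j\log\hat\chi_j\Big\|_{\hat T}.\tag{2.4}$$
Logarithms of characteristic functions are taken to be continuous and zero at the origin.

**THEOREM 2.1.** *In model (2.1), for all large $n$ and all $0<\lambda\le1$,*
$$R_n\{\mathcal F(\lambda)\}\le C\,r_n(\lambda,C).$$

REMARK 2.1. The estimators use $\lambda$, $k$, $\nu_1$, $\nu_2$ and $B$, but not $F$. The second and third rely on the errors having a common law, which Carroll and Hall did not assume in their upper bounds.

REMARK 2.2. The bound $C\rho(a^2,1)$ needs only four moments and applies to normal errors. When $\nu_1<\nu_2/(\nu_2+1)$ it is of smaller order than the rate (1.5) of Carroll and Hall (1990). Their claim of optimality therefore fails in that range, for the reason found by Wang et al. (2008) in one dimension.

The proof uses three lemmas.

**LEMMA 2.1.** *Let $\hat z$ minimize $S$ over a regular grid of mesh $\delta\le\frac14$ in $[\frac14,\frac34]$. Suppose that, on an event of probability at least $\frac78$,*
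$$|z-z_0|-\xi(z)\le S(z)/s_0\le A|z-z_0|+\xi(z)$$
*at all grid points, where $s_0>0$ and $A\ge1$ are nonrandom, $\xi(z)\ge0$ and $E\xi(z)^2\le A^2\delta^2$. Then $P(|\hat z-z_0|>160A^2\delta)\le\frac14$.*

PROOF. Put $x=160A^2$, and take a grid point $z_*$ within $\delta$ of $z_0$. On the given event, $|\hat z-z_0|>x\delta$ implies one of two things. Either $A\delta+\xi(z_*)>x\delta/2$, or $\xi(z)\ge|z-z_0|/2$ at some grid point with $|z-z_0|>x\delta$. By Markov's inequality these have total probability at most
$$4A/x+8A^2\sum_{l\ge0}(x+l)^{-2}\le20A^2/x=\tfrac18.\qquad\square$$

**LEMMA 2.2.** *There is a constant $A_0>0$, depending only on $J$, with the following property. Let $q(t)=\sum_{l=1}^{J-1}q_l(it)^l$, with the $q_l$ real and $|q|\le2$ on $[-1,1]$. If $M\ge1$ and some characteristic function $\varphi$ satisfies $|\varphi-e^{Mq}|\le e^{-A_0M}$ on $[-1,1]$, then $\sum_{l\ge3}|q_l|<\frac14$.*

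PROOF. Consider the compact set of such polynomials with $\sum_{l\ge3}|q_l|\ge\frac14$. For each of them there is a complex $\zeta$ with
$$\operatorname{Re}q(\zeta)>q(i\operatorname{Im}\zeta)+1.\tag{2.5}$$
Indeed, let $q$ have degree $l\ge3$ and write $i\zeta=\varrho e^{i\vartheta}$. The leading term of the difference between the two sides is $q_l\varrho^l(\cos l\vartheta-\cos^l\vartheta)$. This is positive at $\vartheta=2\pi/l$ if $q_l>0$, and at $\vartheta=\pi/l$ if $q_l<0$. By compactness, $\zeta$ can always be chosen in a fixed disc $|\zeta|\le R$, with $R\ge1$.

Put $\Phi=e^{Mq}$, $\zeta_1=\zeta/2$ and $\zeta_2=-\bar\zeta/2$. The $2\times2$ matrix $\Gamma_{\alpha\beta}=\Phi(\zeta_\alpha-\bar\zeta_\beta)$ is Hermitian. By (2.5), its least eigenvalue is
$$\Phi(i\operatorname{Im}\zeta)-|\Phi(\zeta)|\le-\Phi(i\operatorname{Im}\zeta)\le-e^{-C_1M}.\tag{2.6}$$

Let $\ell_0,\dots,\ell_p$ be the Lagrange polynomials for equally spaced nodes $-\frac12=t_0<\dots<t_p=\frac12$. On the disc, $\sum|\ell_r|\le C_2^p$ with $C_2=2e(R+1)$. Since $\varphi$ is a characteristic function, the matrix
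$$\tilde\Gamma_{\alpha\beta}=\sum_{r,s}\ell_r(\zeta_\alpha)\overline{\ell_s(\zeta_\beta)}\,\varphi(t_r-t_s)$$
is nonnegative definite. If $\varphi$ is replaced by a polynomial $P$ of degree at most $p$, the sum equals $P(\zeta_\alpha-\bar\zeta_\beta)$.

Now $|\Phi|\le e^{C_3M}$ on the disc of radius $eC_2^2R$. Its Taylor polynomial of degree $p$ is therefore within $2e^{C_3M}(eC_2^2)^{-p}$ of $\Phi$ on the disc of radius $R$. It follows that
$$|\Gamma_{\alpha\beta}-\tilde\Gamma_{\alpha\beta}|\le4e^{C_3M-p}+C_2^{2p}e^{-A_0M}.$$
Take $p=\lceil(C_1+C_3+3)M\rceil$, and then take $A_0$ large. The right side is less than $\frac12e^{-C_1M}$, which contradicts (2.6). $\square$

Let $\chi$ be the characteristic function of $X_{\alpha j}$, and put $\Psi=\log\chi$ and $u(t)=t\Psi'(t)$. Let $T_0$ be the largest $T\le M^{1/2}$ such that $\chi\ne0$ and $|\Psi|\le M$ on $[-T,T]$.

**LEMMA 2.3.** *There is a constant $A_1$ such that, if $M_0$ is large enough, then $\|u\|_{T_0}\ge e^{-A_1M}$ for all $0<\lambda\le1$ and $F\in\mathcal F(\lambda)$.*

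PROOF. Since $|\chi(t)-1|\le3t^2/4$, we have $T_0\ge1$, and the first $k+1$ derivatives of $\Psi$ are uniformly bounded on $[-1,1]$. On $[-T_0,T_0]$ we have $|\chi|\ge e^{-M}$, so that $|\Psi'|\le Ce^M$ and $|u'|\le e^{3M}$.

Suppose that $\|u\|_{T_0}<e^{-A_1M}$. We first show that $\Psi$ is close to a polynomial. Put $A_2=2A_0+6$, $\eta=e^{-(A_2+3)M}$ and $T=T_0-\eta$. Let $u_\eta$ be the convolution of $u$ with a fixed smooth density rescaled to have support in $(-\eta,\eta)$. On $[-T,T]$,
$$|u-u_\eta|\le e^{-A_2M},\qquad|u_\eta'|\le e^{3M},\qquad|u_\eta^{(J)}|\le C\eta^{-(J+m+1)}e^{-A_1M}.$$
Let $P$ be the Taylor polynomial of $u_\eta$ at 0, of degree $J-1$. If $A_1$ is large, then $|u_\eta-P|$ and $|u_\eta'-P'|$ are at most $e^{-A_2M}$ on $[-T,T]$. As $u(0)=0$,
$$|u(t)-P(t)+P(0)|\le3\min(e^{-A_2M},e^{3M}|t|)\le3e^{(3-A_2)M/2}|t|^{1/2}.$$
Dividing by $t$ and integrating gives a polynomial $Q(t)=\sum_{l=1}^{J-1}Q_l(it)^l$ with
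$$|\Psi-Q|\le\epsilon\equiv e^{-(A_0+1)M}\quad\text{on }[-T,T].$$
We may take the $Q_l$ real, because $\Psi(-t)=\overline{\Psi(t)}$.

Lemma 2.2 applies to $q(t)=Q(Tt)/M$ and $\varphi(t)=\chi(Tt)$, and yields
$$\sum_{l\ge3}|Q_l|T^l<M/4.\tag{2.7}$$
Put $\tau=\epsilon^{1/(k+1)}$. By Taylor's theorem and (2.7), the polynomial $\sum_{l\le k}(Q_l-\kappa_l^*/l!)(it)^l$ is $O(M\tau^{k+1})$ on $[-\tau,\tau]$. Hence
$$|Q_l-\kappa_l^*/l!|\le CM\tau,\qquad1\le l\le k.\tag{2.8}$$
In particular, $|Q_1|T\le M/4$ and $|Q_2|\le1$.

If $T_0<M^{1/2}$, then $|\Psi(T_0)|=M$ and so $|Q(T)|\ge3M/4$. In view of (2.7), this forces $T^2\ge M/4$. The same inequality is clear if $T_0=M^{1/2}$. Now (2.7) and (2.8) give
$$\tfrac34\lambda\le|\kappa_k^*|\le CM^{1-k/2}=CM_0^{1-k/2}\lambda,$$
where $C$ does not depend on $M_0$. This is false for large $M_0$. $\square$

PROOF OF THEOREM 2.1. Consider first (2.3). We may assume $h\le\frac14$, since otherwise the required bound is trivial.

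The statistic $\hat\kappa_j$ is obtained by writing the cumulant in terms of moments and replacing each product of moments by an average over distinct indices. Only a fraction $O(1/n)$ of index tuples have repetitions, and only a fraction $O(1/n)$ of pairs of tuples overlap. So $\operatorname{var}\hat\kappa_j\le C/n$, and $E\hat\kappa_j$ is within $C/n$ of the $l$th cumulant of the average law of the $D_{\alpha j}$. That law is the convolution of the law of $\sigma_jX_{\alpha j}$ with the empirical law of the $d_{\alpha j}$. Therefore
$$E\hat\kappa_j=\kappa_l^*\sigma_j^l+O(a^l+n^{-1}).$$
The columns are independent. By (2.2), $\sum w_j\hat\kappa_j/\kappa_l^*$ estimates $(\sigma^l)'(z)$ with root mean squared error at most
$$C\{h^{\nu_2-1}+a^l(sh)^{-1}+(sn)^{-1}h^{-3/2}\}\le Ch^{\nu_2-1}.$$
Since $|(\sigma^l)'(z)|\asymp|z-z_0|$, Lemma 2.1 gives the first two bounds.

Next consider (2.4). Put $\beta=\min\{\nu_1,\frac18,2/(2\nu_2+1)\}$. We may assume $e^{2M}\le n^\beta$, since otherwise $\rho_ne^{2M/\beta}\ge1$. Let $\phi_j$ be the characteristic function of the empirical law of the $d_{\alpha j}$, and write
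$$\chi_j(t)=\phi_j(t)\chi(\sigma_jt),\qquad U_j=\hat\chi_j-\chi_j.$$
The $U_j$ are independent and centred, $U_j(0)=0$, and $E|U_j(t)|^4+E|U_j'(t)|^4\le Cn^{-2}$. Let $\mathcal E$ be the event that $|U_j|\le n^{-1/8}$ on $[-t_*,t_*]$ for all $j$. Bounding $\sup|U_j|$ by $\int|U_j'|$ gives $P(\mathcal E^c)\le CM^2n^{-1/2}\le\frac18$.

Fix $z$, and let $z'$ and $j/n$ range over its window. For $|t|\le t_*$, the quantities $\chi\{\sigma(z')t\}$, $\chi_j(t)$ and, on $\mathcal E$, $\hat\chi_j(t)$ differ from $\chi\{\sigma(z)t\}$ by at most
$$CM^{1/2}n^{-\beta}\le e^{-M}/32.$$
Let $T_+$ be the largest $T\le t_*$ such that $|\chi\{\sigma(z)t\}|\ge\frac14e^{-M}$ on $[-T,T]$. On $\mathcal E$ we then have $T_0/\sigma(z)\le\hat T\le T_+$. For $|t|\le T_+$ we have $|\chi_j|\ge\frac18e^{-M}$ and, on $\mathcal E$,
$$\log\hat\chi_j(t)=\Psi(\sigma_jt)+\log\phi_j(t)+U_j(t)/\chi_j(t)+O(e^{2M}|U_j(t)|^2).\tag{2.9}$$
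We multiply by $w_j$, sum over $j$, and examine the four terms in the seminorm $\|\cdot\|_{T_+}$.

For each test function $\psi$, the function
$$H(s)=\int\Psi(st)\psi^{(J)}(t)\,dt=s^{-1}\int\Psi(y)\psi^{(J)}(y/s)\,dy$$
has derivatives of orders $0,\dots,m$ bounded by $e^{CM}$ at the values $s=\sigma(z')$. This follows from the second expression, since $|\Psi|\le Ct_*e^M$ on the range of integration. Applying (2.2) to $H\circ\sigma$ shows that the first term is within $e^{CM}h^{\nu_2-1}$ of
$$V(t)=\{\sigma'(z)/\sigma(z)\}\,u\{\sigma(z)t\}.$$

The function $\log\phi_j$ is analytic and bounded by 1 on the complex disc of radius $(4Ba)^{-1}$. On $[-t_*,t_*]$ it is therefore within $C(at_*)^J$ of a polynomial of degree less than $J$. As $a^J\le1/n$, the second term contributes at most $e^{CM}/(nh)$.

Bounding the seminorm by the $L^1$ norm, the third and fourth terms contribute at most $e^{CM}n^{-1}h^{-3/2}$ and $e^{CM}/(nh)$ in root mean square. All four bounds are at most $e^{CM}\rho_n$. Thus, on $\mathcal E$, $|S(z)-\|V\|_{\hat T}|$ is dominated by a variable with root mean square at most $e^{CM}\rho_n$.

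Finally, on $\mathcal E$, Lemma 2.3 and a change of scale give
$$ce^{-A_1M}|z-z_0|\le\|V\|_{T_0/\sigma(z)}\le\|V\|_{\hat T}\le e^{CM}|z-z_0|.$$
Lemma 2.1, with $\delta=\rho_n$ and $A=e^{CM}$, gives the third bound. $\square$

## 3. Optimal rates of convergence

We now show that a single error law, known to the statistician, produces all three regimes in (1.1).

**THEOREM 3.1.** *There are constants $\lambda_0,c>0$ with the following property. For each $0<\lambda\le\lambda_0$ there is a law $F_\lambda\in\mathcal F(\lambda)$, not depending on $n$ and having a smooth positive density, such that in model (2.1), for all large $n$,*
$$R_n(\{F_\lambda\})\ge c\,r_n(\lambda,c).$$
*The sign of its $k$th cumulant may be prescribed.*

REMARK 3.1. Theorems 2.1 and 3.1 give (1.2). If $\Lambda$ exceeds a large multiple of $\log n$, then $\rho_ne^{c\Lambda}\ge2\ge\rho(a^2,1)$, and (1.3) follows. If $k\nu_1<2\nu_2/(2\nu_2+1)$, the first two terms in (1.1) exceed $\rho_nn^{c'}$ for some $c'>0$. Since also $R_n\le1\le n\rho_n$, we obtain (1.4), after reducing $\lambda_0$ if necessary.

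The law $F_\lambda$ is designed so that a change of scale is almost the same as a change in the second and $k$th cumulants alone. A rough mean can imitate such a change. Put $\mu=\pm2\lambda/k!$ and
$$\mathcal Lp=-(xp)'-p''-k\mu(-1)^kp^{(k)}.$$
If $\hat p(t)=\int e^{itx}p(x)\,dx$, then $\mathcal Lp$ has transform $t\hat p'+\{t^2-k\mu(it)^k\}\hat p$. This vanishes for $\hat p=\exp\{-t^2/2+\mu(it)^k\}$, which is not a characteristic function. The next lemma provides an approximate solution which is one. Let $\gamma$ denote the $N(0,\frac12)$ density.

**LEMMA 3.1.** *For small $\lambda$ there is a probability density $p^*$ such that $p=\gamma*p^*$ is the density of a law in $\mathcal F(\lambda)$, its $k$th cumulant has the sign of $\mu$, and*
$$\int(\mathcal Lp)^2/p\le Ce^{-2c_1\Lambda}$$
*for a constant $c_1>0$.*

PROOF. Let $K(s)=s^2/4+\mu s^k$ and $T=c_2\Lambda^{1/2}$. Choose $c_2$ so small that $|K''-\frac12|\le\frac14$ and $|K'''|\le1/T$ on the complex disc $|s|\le3T$. For real $s,t$ with $|s|\le T$ and $|t|\le2T$, we then have
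$$\operatorname{Re}K(s+it)\le K(s)-t^2/8.\tag{3.1}$$
Take an even $W\in C_c^\infty(-2,2)$ equal to 1 on $[-1,1]$, and define the real function
$$p_0(x)=(2\pi)^{-1}\int e^{K(it)-itx}W(t/T)\,dt.$$

We show that $p_0$ is nearly nonnegative. If $|x|\le T/4$, let $s_0\in[-T,T]$ solve $K'(s_0)=x$. Otherwise let $s_0=(T/4)\operatorname{sgn}x$. In both cases $K(s)-sx\le0$ for $s$ between 0 and $s_0$. Moving the segment $[-iT,iT]$ to $[s_0-iT,s_0+iT]$ and using (3.1), we get
$$2\pi p_0(x)=e^{K(s_0)-s_0x}\int_{-T}^Te^{K(s_0+it)-K(s_0)-itx}\,dt+O(Te^{-T^2/8}).$$
The integral is real, and its integrand is bounded by $e^{-t^2/8}$.

In the first case the integrand equals $\exp\{-K''(s_0)t^2/2+O(|t|^3/T)\}$. The integral is then $\{2\pi/K''(s_0)\}^{1/2}+o(1)$ uniformly as $T\to\infty$, and so is positive. In the second case $K(s_0)-s_0x\le-5T^2/128$. Hence $p_0\ge-Ce^{-T^2/32}$ everywhere.

Each derivative of $e^{K(it)}W(t/T)$ has $L^1$ norm bounded uniformly in small $\lambda$, so we also have $|p_0(x)|\le C(1+|x|)^{-4k-4}$. Let $q$ be Student's density with $2k+1$ degrees of freedom, scaled to variance $\frac12$. Then $q(x)\asymp(1+|x|)^{-2k-2}$. The geometric mean of our two bounds gives, for small $\lambda$,
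$$p_0\ge-Ce^{-T^2/64}q\ge-\tfrac12\epsilon q,\qquad\epsilon\equiv e^{-T^2/100}.$$
Thus $p^*=(p_0+\epsilon q)/(1+\epsilon)$ is a probability density, and $p\ge c\epsilon q$.

The density $p$ has mean 0 and variance 1. Its first $2k$ moments differ by $O(\epsilon)=o(\lambda)$ from those of $\gamma*p_0$, whose transform is $\exp\{-t^2/2+\mu(it)^k\}$ near the origin. So its $k$th cumulant is $\pm2\lambda+o(\lambda)$, and its $2k$th moment tends to the normal value, which is less than $B$.

Finally, $\mathcal L(\gamma*p_0)$ has transform $(t/T)W'(t/T)e^{K(it)-t^2/4}$, which vanishes for $|t|<T$. By (3.1) and integration by parts, $|\mathcal L(\gamma*p_0)|\le C\epsilon q$. The $l$th derivative of $\gamma*q$ is $O\{(1+|x|)^{-2k-2-l}\}$, so $|\mathcal L(\gamma*q)|\le Cq$. Therefore $|\mathcal Lp|\le C\epsilon q$, and $\int(\mathcal Lp)^2/p\le C\epsilon$. $\square$

Take $F_\lambda$ to have density $p$. For any function $u$, write $u_v(x)=v^{-1/2}u(v^{-1/2}x)$. Let $H^2(p,\tilde p)=\int(p^{1/2}-\tilde p^{1/2})^2$. We consider three choices of a pair $(\Delta,s)$:
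$$\text{(i) }(1,1),\qquad\text{(ii) }(a^2,\lambda),\qquad\text{(iii) }\big(\min(a^2,a^k/\lambda),\ e^{-c_1\Lambda}\big).$$
The next lemma says that a change in variance of size up to $\Delta$ can be concealed, apart from a fraction $s$, by a random mean in $[0,a]$.

**LEMMA 3.2.** *There is a constant $0<c_0\le\frac14$ such that, in each of the three cases and for each $v_0\in[\frac12,2]$, there are probability laws $\pi_v$ on $[0,a]$, indexed by $|v-v_0|\le c_0\Delta$, with*
$$H^2(p_v*\pi_v,\ p_{v_0}*\pi_{v_0})\le C(v-v_0)^2(s^2+n^{-2}).$$
*In case (i), $\pi_v$ is the point mass at 0. The result holds, with the same constants, if $a$ is any number in $(0,n^{-\nu_1}]$.*

PROOF. The squared Hellinger distance is at most $\frac14(v-v_0)^2$ times the largest Fisher information along the path. It therefore suffices to bound that information by $C(s^2+n^{-2})$.

Write $I(u\mid p)=\int u^2/p$. By the Cauchy–Schwarz inequality, for any probability law $\pi$,
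$$I(u*\pi\mid p*\pi)\le I(u\mid p).\tag{3.2}$$
In particular, $I(p_v^{(l)}\mid p_v)\le I(\gamma_v^{(l)}\mid\gamma_v)\le C$ for $l\le k$. With $b(v)=\frac12k\mu v^{k/2-1}$, direct differentiation gives
$$\partial_vp_v=\tfrac12p_v''+b(v)(-1)^kp_v^{(k)}+(2v)^{-1}(\mathcal Lp)_v.\tag{3.3}$$
Case (i) now follows from Lemma 3.1.

Put $\theta=0$ in case (ii) and $\theta=1$ in case (iii). Fix an integer $L$ with $(L+1-k)\nu_1\ge1$. We take $\pi_v$ to be supported on $\{0,a/L,\dots,a\}$, with $\pi_{v_0}$ uniform. For a fixed smooth function $u$, set
$$\Omega_v(u)=\frac d{dv}\int u\,d\pi_v+\int\{\tfrac12u''+\theta b(v)u^{(k)}\}\,d\pi_v.$$
We determine the weights by requiring that $\Omega_v$ vanish on polynomials of degree at most $L$.

Applied to the Lagrange basis, this requirement is a linear differential equation for the weights. Its matrix has norm at most $C(a^{-2}+\theta\lambda a^{-k})\le C/\Delta$. The weights therefore stay positive for $|v-v_0|\le c_0\Delta$, if $c_0$ is small. Taking $u=1$ shows that they sum to one. Their derivatives are $O(a^{-k})$, so subtracting a Taylor polynomial from $u$ gives
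$$|\Omega_v(u)|\le Ca^{L+1-k}\sup_{[0,a]}|u^{(L+1)}|\le Cn^{-1}\sup_{[0,1]}|u^{(L+1)}|.\tag{3.4}$$

Write $(u*\Omega_v)(y)=\Omega_v\{u(y-\cdot)\}$. By (3.3),
$$\partial_v(p_v*\pi_v)=p_v*\Omega_v+(1-\theta)b(v)(-1)^kp_v^{(k)}*\pi_v+(2v)^{-1}(\mathcal Lp)_v*\pi_v.$$
By (3.2) and Lemma 3.1, the last two terms contribute at most $C\{(1-\theta)\lambda^2+e^{-2c_1\Lambda}\}\le Cs^2$ to the information. For the first term, use $p_v=\gamma_v*p_v^*$, (3.2) and (3.4):
$$I(p_v*\Omega_v\mid p_v*\pi_v)\le\frac C{n^2}\int\frac{\sup_{0\le x\le1}|\gamma_v^{(L+1)}(y-x)|^2}{\inf_{0\le x\le1}\gamma_v(y-x)}\,dy\le\frac C{n^2}.\qquad\square$$

PROOF OF THEOREM 3.1. In each of the three cases put
$$h=\min\{\Delta^{1/\nu_2},(ns)^{-2/(2\nu_2+1)}\},\tag{3.5}$$
and choose the case which makes $h$ largest. Then $1/n\le h\le1$. Take $\psi\in C_c^\infty(-\frac14,\frac14)$ with $\psi'(0)=1$, and define
$$g_0(z)=1+(z-\tfrac12)^2,\qquad g_1(z)=g_0(z)+\eta h^{\nu_2}\psi\{(z-\tfrac12)/h\}.$$
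For a small constant $\eta$, both functions lie in $\mathcal D$, $1\le g_1''\le3$ and $|g_1-g_0|\le c_0\Delta$. Since $g_1'(\frac12)=\eta h^{\nu_2-1}$, their minimizers are at least $\eta h^{\nu_2-1}/3$ apart.

In column $j$ apply Lemma 3.2 with $v_0=g_0(j/n)$. Under hypothesis $l=0,1$, let $g=g_l$ and draw the values $f(i/n,j/n)$ independently from $\pi_{g_l(j/n)}$. Every array with entries in $[0,a]$ is Hölder of order $\nu_1$ on the lattice, with constant 1. It extends to a member of $\mathcal C$ by the formula $f(y)=\min_{y'}\{f(y')+\|y-y'\|_\infty^{\nu_1}\}$, where $y'$ runs over the lattice. So both priors are supported on $\mathcal C$.

Under either prior the observations are independent, and at most $2n^2h$ of them have different laws under the two hypotheses. By Lemma 3.2 and (3.5), the squared Hellinger distance between the joint laws is at most
$$C\eta^2n^2h^{2\nu_2+1}(s^2+n^{-2})\le C\eta^2.$$
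For small $\eta$ their total variation distance is at most $\frac14$. Every estimator then has error at least $\eta h^{\nu_2-1}/6$, with probability at least $\frac38$, under one of the hypotheses. Thus $R_n(\{F_\lambda\})\ge ch^{\nu_2-1}$.

It remains to compare this bound with (1.1). Write $\rho(a^2,1)=x_1+\rho_n$ and $\rho(a^k/\lambda,\lambda)=x_2+y_2$, splitting each into its two defining terms. Put $y_3=\rho_ne^{c_3\Lambda}$, where $c_3=2c_1(\nu_2-1)/(2\nu_2+1)$. Our choice of $h$ gives
$$h^{\nu_2-1}=\max\{\rho_n,\ \min(x_1,y_2),\ \min(x_1,x_2,y_3)\}.$$
On the other hand,
$$r_n(\lambda,c_3)=\min(x_1+\rho_n,\ x_2+y_2,\ y_3)\le\rho_n+\min(x_1,y_2)+\min(x_1,x_2,y_3).$$
Hence $r_n(\lambda,c_3)\le3h^{\nu_2-1}$. $\square$

## 4. Random design case

The location of the transition is not peculiar to the lattice. Suppose now that
$$Y_i=f(x_i,z_i)+g(z_i)^{1/2}\varepsilon_i,\qquad1\le i\le N=n^2,$$
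where the errors are i.i.d. with law $F$. The design points are i.i.d., independent of the errors, with a density on $[0,1]^2$ lying between $1/B$ and $B$. That density need be neither smooth nor known. Let $R_n^*$ be the minimax error over $\mathcal C$, $\mathcal D$ and $\mathcal F(\lambda)$, defined as before.

**THEOREM 4.1.** *If $2k\nu_1<\nu_2/(2\nu_2+1)$, then, uniformly in small $\lambda$, large $n$ and the design density,*
$$\log(R_n^*/\rho_n)\asymp\min\{\lambda^{-2/(k-2)},\ \log n\}.$$

REMARK 4.1. We do not claim that this range of $\nu_1$ is the largest possible, and we have not found the analogue of (1.3) for random designs.

PROOF OF THEOREM 4.1. For the upper bound, cut each strip $(j-1)/n<z\le j/n$ into $\lfloor n^{1/2}\rfloor$ equal rectangles along the $x$-axis. By Chernoff's inequality, with probability tending to one every rectangle contains at least $n^{1/2}/(2B)$ design points. Condition on such a design, and form contrasts from $\lfloor n^{1/2}/(6B)\rfloor$ disjoint triples in each rectangle.

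Each strip then supplies a number of contrasts of order $n$. Each contrast equals $d_{\alpha j}+\sigma_jX_{\alpha j}$ plus a variable of mean absolute value $O(1/n)$, where $|d_{\alpha j}|\le Cn^{-\nu_1/2}$. Use (2.4), with $\nu_1/2$ in place of $\nu_1$ in the definitions of $J$ and $\beta$. The only change in the proof of Theorem 2.1 is that $U_j$ acquires a nonrandom part of size $O(t_*/n)$. This does not affect the bound on $P(\mathcal E^c)$, and it adds at most $e^{CM}/(nh)$ to the terms arising from (2.9). Hence $R_n^*\le\min(1,C\rho_ne^{C\Lambda})$.

For the lower bound, let $\eta$ be a small constant and put $L_1=\lceil N/\eta\rceil$. Divide $[0,1]^2$ into squares of side $1/L_1$. The core of a square is the set of its points at distance at least $L_1^{-2}$ from its boundary. With probability at least $1-4B\eta-B\eta^2$, the design points lie in the cores of distinct squares.

Now take $a=L_1^{-2\nu_1}\asymp n^{-4\nu_1}$. Any assignment of constants in $[0,a]$ to the cores extends to a member of $\mathcal C$. Define $h$ by (3.5) in case (iii), and define $g_0,g_1$ as in Section 3. Since $\Delta\ge a^k$, the condition on $\nu_1$ gives
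$$h^{\nu_2-1}\ge c\rho_n\min(n^c,e^{c\Lambda}).\tag{4.1}$$
Draw the values on the cores independently from the laws in Lemma 3.2, taking $v_0$ and $v$ to be the values of $g_0$ and $g_l$ at the centre of each square. These priors do not depend on the design.

Given design points in distinct cores, the responses are independent. Replacing $g_l(z_i)$ by its value at the centre of the square costs $O(N^{-2})$ in squared Hellinger distance per observation. This follows from case (i) of Lemma 3.2, since convolution does not increase that distance. The expected number of points in squares whose central values differ under the two hypotheses is $O(Nh)$. The calculation in Section 3 therefore bounds the total variation distance between the joint laws of design and responses by $C\eta+o(1)$. For small $\eta$ this gives $R_n^*\ge ch^{\nu_2-1}$, and (4.1) completes the proof. $\square$

## References

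ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BOX, G. E. P. (1988). Signal-to-noise ratios, performance criteria, and transformations (with discussion). *Technometrics* **30** 1–40.

BUTUCEA, C. and MATIAS, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11** 309–340.

CAI, T. T., LEVINE, M. and WANG, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* **100** 126–136.

CARROLL, R. J. and HALL, P. (1990). Nonparametric estimation of optimal performance criteria in quality engineering. *Ann. Statist.* **18** 281–302.

HALL, P. and CARROLL, R. J. (1989). Variance function estimation in regression: The effect of estimating the mean. *J. Roy. Statist. Soc. Ser. B* **51** 3–14.

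JIN, J., MACKEY, L. and SYRGKANIS, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

MACKEY, L., SYRGKANIS, V. and ZADIK, I. (2018). Orthogonal machine learning: Power and limitations. In *Proc. 35th International Conference on Machine Learning*.

MARCINKIEWICZ, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* **44** 612–618.

REIERSØL, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18** 375–389.

SAPOGOV, N. A. (1979). The problem of stability for J. Marcinkiewicz's theorem. *Zap. Nauchn. Sem. LOMI* **87** 104–124.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.
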